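# LEARNING THE SEMI-METRIC OF ROBUST k-NEAREST NEIGHBOUR ESTIMATORS BY LEAVE-ONE-OUT CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equally weighted k-nearest neighbour M-estimators for i.i.d. data, when the semi-metric, the number $k$ and the score function are all chosen by leave-one-out cross-validation. Let $u$ be the logarithm of the effective number of candidates. For bounded, monotone, Lipschitz scores with non-degenerate slope and variance, and for $k\ge Cu$, the excess prediction risk of the selected estimator is, with high probability, at most $1+\eta$ times that of the best candidate plus $Cu/(\eta n)$. Nothing is assumed about the law of the covariate or the moments of the response. For medians and quantiles we prove a version with $u^3$ in place of $u$ and a penalty $\eta/k$. Irrelevant variables, however dependent, therefore affect the risk bound only through the logarithm of their number. For strongly monotone Lipschitz scores this gives the minimax rate of sparse Hölder regression. For sparse Euclidean semi-metrics and intermediate $k$, asymptotic normality around the smoothed regression survives the selection.

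*AMS Subject Classification:* 62G08, 62G20, 62G35, 60E15.

*Keywords and phrases:* Cross-validation; functional data; irrelevant variables; k-nearest neighbour; oracle inequality; robust estimation.

## 1. Introduction

This paper asks whether a robust k-nearest neighbour (k-NN) estimator can choose its own notion of proximity from the data. The question is central for functional covariates, where the semi-metric decides whether the rate of convergence is polynomial or only logarithmic (Ferraty & Vieu [10]).

Functional k-NN regression was analysed by Burba et al. [5]. Attouch & Benchikh [2] introduced its robust version and studied its asymptotic normality for a fixed semi-metric and a deterministic $k$. In their application, $k$ is cross-validated and the score function is picked among several. They also suggest, without proof, that the method can remove irrelevant variables automatically. For this to happen the semi-metric must be selected as well, and from a very large family.

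The theory of leave-one-out selection is mostly confined to one smoothing parameter. For k-NN averages in $\mathbb R^d$, Li [15] proved asymptotic optimality. Györfi et al. [11, Chapter 8] and Azadkia [3] obtained remainders of order $n^{-1/2}$, up to logarithms and dimension-dependent constants. The exponential bounds of Devroye & Wagner [8] and Celisse & Mary-Huard [6] for classifiers also depend on the dimension. For functional data, Rachdi & Vieu [17] treated the kernel bandwidth and Kara et al. [13] gave rates uniform in $k$, both under small ball conditions. Robust criteria were considered by Zheng & Yang [21] and Leung [14].

Concerning irrelevant variables, Hall et al. [12] showed that least squares cross-validation of a kernel estimator smooths out a fixed number of them, provided they are independent of the other variables. Ferraty & Hall [9] analysed a stepwise search with local linear fits. Conn & Li [7] selected a bandwidth matrix by $V$-fold cross-validation, where each test fold is independent of its training set.

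Our main result is that, for robust k-NN estimators with Lipschitz scores and $k$ not too small, the leave-one-out criterion obeys the same Bernstein-type bound as an independent test sample of size $n$. The bound concerns the risk at a new observation, holds for every law of the covariate, and is uniform over exponentially many semi-metrics. It confirms the suggestion of [2] in the sense of risk.

Two obstacles have to be overcome. The estimator is not linear, so the criterion is not a quadratic form. Also, without a dimension bound, one observation may be a neighbour of all the others. General stability bounds (Bousquet et al. [4], Nguyen-Cung & Nguyen [16]) tolerate both, but give an error of order $u/k+\sqrt{u/n}$, which exceeds the variance term $1/k$ of the risk itself. From [16] we borrow the representation of an exponential moment as the expected number of fixed points of a random map of the cube. What we add is a local count of these fixed points that needs no bound on in-degrees, and a proof that the resulting correction is dominated by the risk.

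Section 2 describes the estimators. Section 3 contains the hypotheses and the main results. Section 4 applies them to irrelevant variables and to confidence intervals, and Section 5 lists open questions. The proofs are in the appendix.

## 2. Models and estimators

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, $n\geq 2$, be independent copies of a pair $(X,Y)$ with values in $\mathcal F\times\mathbb R$, where $\mathcal F$ is a measurable space. Fix $\Theta=[-b,b]$. A *score* is a Borel function $\psi$ on $\mathbb R\times\Theta$. We write
$$\Psi(x,t)=\mathbb E[\psi(Y,t)\mid X=x],\qquad v(x,t)=\operatorname{Var}(\psi(Y,t)\mid X=x).$$
One score $\psi_0$ defines the target $\theta_x$, the zero of $\Psi_0(x,\cdot)$. It also defines the loss $\rho(y,t)=-\int_0^t\psi_0(y,t')\,dt'$.

Let $\mathcal D$ be a countable family of measurable semi-metrics and $\mathcal S$ a finite family of scores. A *candidate* is a triple $m=(d,k,\psi)$ with $d\in\mathcal D$, $1\le k<n$ and $\psi\in\mathcal S$. For a set $N$ of $k$ observations put
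$$S_N(t)=\sum_{j\in N}\psi(Y_j,t),\qquad \widehat\theta_N=\sup\{t\in\Theta: S_N(t)>0\},$$
with $\sup\emptyset=-b$. Let $N_m(x)$ consist of the $k$ observations nearest to $x$ for $d$, ties being broken by index. The robust k-NN estimator is $\widehat\theta_m(x)=\widehat\theta_{N_m(x)}$. This is the estimator of [2] with the uniform kernel, restricted to $\Theta$.

Let $\widehat\theta_m^{-i}$ be the same estimator computed without $Z_i$, and set
$$CV(m)=\frac1n\sum_{i=1}^n\rho\big(Y_i,\widehat\theta_m^{-i}(X_i)\big),\qquad CV^*=\frac1n\sum_{i=1}^n\rho(Y_i,\theta_{X_i}).$$
The term $CV^*$ does not depend on $m$. For a given sample $CV$ takes finitely many values, so minimizers exist. The excess risk at a new pair $(X,Y)$ is
$$R(m)=\mathbb E\big[\rho(Y,\widehat\theta_m(X))-\rho(Y,\theta_X)\mid Z_1,\dots,Z_n\big].$$

To measure the size of $\mathcal D$, let $\Pi$ be the maximum, over $x_1,\dots,x_{2n}\in\mathcal F$, of the number of distinct arrays
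$$\big(\operatorname{sign}(d(x_i,x_j)-d(x_i,x_l))\big)_{i,j,l\le 2n},\qquad d\in\mathcal D.$$
Thus $\Pi\le|\mathcal D|$. For $\delta\in(0,1)$ we put
$$u=\log\big(n\,|\mathcal S|\,\Pi/\delta\big).$$

## 3. Hypotheses and results

Fix $0<a\le1\le B$. Unless stated otherwise, $C$ denotes constants that depend only on $a$, $B$ and $b$.

**(H1)** Every $\psi\in\mathcal S\cup\{\psi_0\}$ is non-increasing in $t$, and $|\psi|\le B$.

**(H2)** For these scores, all $x$ and all $t<t'$ in $\Theta$,
$$a(t'-t)\le\Psi(x,t)-\Psi(x,t')\le B(t'-t).$$
Moreover $\theta_x$ exists and $|\theta_x|\le b-a$.

**(H3)** Every $\psi\in\mathcal S$ is $B$-Lipschitz in $t$, and $v(x,t)\ge a$ for all $x,t$.

**(H4)** Every $\psi\in\mathcal S$ is strongly monotone: $\psi(y,t)-\psi(y,t')\ge a(t'-t)$ for all $y$ and $t<t'$.

*Comments on the hypotheses*

1. The hypotheses involve only the scores and the conditional law of $Y$. They require no moment of $Y$. By (H2),
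$$\tfrac a2\,\|\widehat\theta_m-\theta\|^2_{L^2(P_X)}\le R(m)\le\tfrac B2\,\|\widehat\theta_m-\theta\|^2_{L^2(P_X)}.\tag{1}$$
2. The score preferred in [2] is $\psi(y,t)=(y-t)/\sqrt{1+(y-t)^2/2}$. It is bounded and Lipschitz. It satisfies the slope condition in (H2) as soon as some bounded interval has conditional probability bounded away from zero. The rest of the conditional law may consist of arbitrary outliers.
3. The quantile score $\tau-\mathbf 1_{\{y\le t\}}$ satisfies the slope condition when the conditional density lies between $a$ and $B$ on $\Theta$. It is allowed as $\psi_0$ even under (H3), so the absolute error criterion is covered by Theorem 1.
4. Hypothesis (H4) serves only to widen the range of $k$. It holds for the score of comment 2 when $y$ is first truncated at a fixed level.

**Theorem 1.** *Assume (H1)–(H3) and let $0<\eta\le1$. With probability at least $1-\delta$, all candidates $m=(d,k,\psi)$ with $k\ge Cu$ satisfy*
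$$\big|CV(m)-CV^*-R(m)\big|\le\eta R(m)+\frac{Cu}{\eta n}.\tag{2}$$
*If (H4) also holds, the condition $k\ge Cu$ can be replaced by $k\ge\log n$. On the same event, all other candidates satisfy (2) with $u^3$ in place of $u$.*

The next result allows discontinuous scores, and so covers nearest neighbour medians and quantiles.

**Theorem 2.** *Assume (H1) and (H2) and let $0<\eta\le1$. With probability at least $1-\delta$, all candidates satisfy*
$$\big|CV(m)-CV^*-R(m)\big|\le\eta\Big(R(m)+\frac1k\Big)+\frac{Cu^3}{\eta n}.\tag{3}$$

**Corollary 1.** *Let $\mathcal M$ be a set of candidates and $0<\eta\le1/2$.*

*(i) Assume (H1)–(H3) and $k\ge Cu$ throughout $\mathcal M$, or (H1)–(H4) and $k\ge\log n$ throughout $\mathcal M$. If $\widehat m$ minimizes $CV$ over $\mathcal M$, then with probability at least $1-\delta$,*
$$R(\widehat m)\le(1+4\eta)\inf_{m\in\mathcal M}R(m)+\frac{Cu}{\eta n}.\tag{4}$$
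*Under (H1)–(H3), with no restriction on $k$, (4) holds with $u^3$ in place of $u$.*

*(ii) Assume (H1) and (H2). If $\widehat m$ minimizes $CV(m)+\eta/k$ over $\mathcal M$, then with probability at least $1-\delta$,*
$$R(\widehat m)\le\inf_{m\in\mathcal M}\Big\{(1+4\eta)R(m)+\frac{4\eta}k\Big\}+\frac{Cu^3}{\eta n}.$$

The benchmark in (4) is the best estimator built from the whole observed sample. No data are set aside.

## 4. Applications

In this section $\mathcal S=\{\psi_0\}$ and we write $\psi=\psi_0$. Let $\xi_1,\dots,\xi_p$ be real measurable features of the covariate, such as absorbances at $p$ wavelengths, derivatives, or basis coefficients. For $s\le p$, let $\mathcal D_{p,s}$ consist of the semi-metrics
$$d(x,x')^2=\sum_{l=1}^p\omega_l\,\big(\xi_l(x)-\xi_l(x')\big)^2$$
with rational weights $\omega_l\ge0$, of which at least one and at most $s$ are non-zero.

On a given support, the signs defining $\Pi$ are those of $8n^3$ linear forms in $s$ weights. Now $M$ linear forms on $\mathbb R^s$ have at most $\sum_{i\le s}2^i\binom Mi\le(2M+1)^s$ sign patterns. Hence $\Pi\le(17pn^3)^s$, and for $\delta=1/n$,
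$$u\le Cs\log(np).\tag{5}$$

### 4.1. Removal of irrelevant variables

In the setting of Corollary 1(i), a statistician who knew the relevant features, and tuned their weights and $k$ perfectly, would gain at most a factor $1+4\eta$ and a term $Cs\log(np)/(\eta n)$. To obtain an explicit rate we add one hypothesis.

**(H5)** There are $r$ features, $1\le r\le s$, and $\alpha\in(0,1]$ with the following property. If $d_0$ is the Euclidean distance computed from these features, then $|\theta_x-\theta_{x'}|\le B\,d_0(x,x')^\alpha$, and $\mathbb P(d_0(x,X)\le h)\ge ah^r$ for $0<h\le1$ and almost every $x$.

The other $p-r$ features are arbitrary, and may depend on the relevant ones in any way.

**Theorem 3.** *Assume (H1), (H2) and (H5), and let $\mathcal D=\mathcal D_{p,s}$. For $n\ge n_0(\alpha,r)$, the bound*
$$\mathbb E\big(\widehat\theta_{\widehat m}(X)-\theta_X\big)^2\le C'\Big(n^{-2\alpha/(2\alpha+r)}+\frac{s\log(np)}n\Big),\tag{6}$$
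*with $C'=C'(a,B,b,\alpha,r)$, holds in each of the following cases:*

*(i) (H3) and (H4) hold, and $\widehat m$ minimizes $CV$ over all $d$ and all $k\ge\log n$;*

*(ii) (H3) holds, and $\widehat m$ minimizes $CV$ over all $d$ and all $k\ge k_0$, where $Cs\log(np)\le k_0\le n^{2\alpha/(2\alpha+r)}$.*

*Without (H3) and (H4), the minimizer of $CV(m)+1/(2k)$ over all candidates satisfies (6) with $(s\log(np))^3$ in place of $s\log(np)$.*

For fixed $s$ and $\log p\le n$, the order in case (i) cannot be improved by any estimator. To see this, take independent features uniform on $[0,1]$, $Y\in\{-1,1\}$, $b=1$ and $\psi(y,t)=\operatorname{sign}(y)-t$. The first term of (6) is the classical lower bound of Stone [19], and it dominates $(\log n)/n$. The $p$ regression functions $\varepsilon(2\xi_l-1)$, with $\varepsilon\le1/2$, have mutual squared distances $2\varepsilon^2/3$ and Kullback–Leibler divergences $O(\varepsilon^2)$ per observation. Fano's inequality then gives the term $(\log p)/n$. See Yang & Tokdar [20] for the Gaussian analogue. In particular, the order $u/n$ in (4) is optimal in general.

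### 4.2. Confidence intervals after selection

Let $X$ be a new covariate, $N=N_{\widehat m}(X)$ and $\widehat\theta=\widehat\theta_{\widehat m}(X)$. Let $\bar\theta$ be the zero of $\sum_{j\in N}\Psi(X_j,\cdot)$. The difference $\bar\theta-\theta_X$ is the smoothing bias, which plays the role of $B_n$ in [2]. Put
$$V=\sum_{j\in N}v(X_j,\bar\theta),\qquad\widehat V=\sum_{j\in N}\psi(Y_j,\widehat\theta)^2,\qquad\widehat\Gamma=-\sum_{j\in N}\partial_t\psi(Y_j,\widehat\theta).$$

**Theorem 4.** *Assume (H1)–(H3), and that $\partial_t\psi$ is continuous in $t$, uniformly in $(y,t)$. Let $s$ be fixed and $p=p_n$, and suppose that no $\xi_l(X)$ has an atom. Let $\widehat m$ be any measurable function of the sample with semi-metric in $\mathcal D_{p,s}$ and $k_1\le\widehat k\le k_2$, where*
$$k_1/\log(np)\to\infty,\qquad k_2\log(np)/n\to0.$$
*Then $\widehat\Gamma(\widehat\theta-\bar\theta)/\sqrt V$ converges in distribution to $\mathcal N(0,1)$. The interval $\widehat\theta\pm t_{1-\zeta/2}\widehat V^{1/2}/\widehat\Gamma$, where $t_{1-\zeta/2}$ is the normal quantile, contains $\bar\theta$ with probability at least $1-\zeta-o(1)$.*

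## 5. Conclusion and perspectives

Under (H1)–(H3), leave-one-out cross-validation can select the semi-metric, the score and $k$ together, at a cost governed by the logarithm of the number of candidates. Irrelevant variables are removed in the sense of risk. We do not claim that their selected weights vanish, since an irrelevant feature may be almost a copy of a relevant one.

Several questions remain open. We have not treated dependent observations, or kernels that vary with the distance. We have not determined the best power of $u$ in Theorem 2, nor whether the condition $k\ge Cu$ is needed for (2) without (H4). The cost of minimizing $CV$ over a large family is a separate problem.

## 6. Appendix

### 6.1. An inequality on the discrete cube

**Lemma 1.** *Let $I$ be finite, $\Omega\subset\{-1,1\}^I$, and $f_i:\Omega\to[-M,M]$ for $i\in I$. Suppose there are sets $A_i(\sigma)\subset I\setminus\{i\}$, with at most $K$ elements each, such that for $\sigma,\tau\in\Omega$,*
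$$|f_i(\sigma)-f_i(\tau)|\le\beta\,\#\{j\in A_i(\sigma)\cap A_i(\tau):\sigma_j\ne\tau_j\}.\tag{7}$$
*Let $g_j(\sigma)=\#\{i:j\in A_i(\sigma)\}$. If $\sigma$ is uniform on the cube and $|\lambda|\le\min\{1/(2M),1/(4\beta K)\}$, then*
$$\mathbb E\,\mathbf 1_\Omega\exp\Big(\lambda\sum_i\sigma_if_i-\lambda^2\sum_if_i^2-90\lambda^2\beta^2\sum_j\min(K,g_j)\Big)\le1.$$

The random fixed points used below come from [16]. The way we count them is related to Kraft's inequality and to the feedback set bound for Boolean networks [1].

*Proof.* Let the $U_i$ be independent and uniform on $[-1,1]$. For $\sigma\in\Omega$ put $V_i(\sigma)=\sigma_i(\lambda f_i(\sigma)-U_i)$. Call $\sigma$ *fixed* if all $V_i(\sigma)$ are positive. This has probability $\prod_i(1+\lambda\sigma_if_i(\sigma))/2$.

Call $D\subset I$ *closed* for $\sigma$ if $V_i(\sigma)\le|\lambda|\beta\,|A_i(\sigma)\cap D|$ for all $i\in D$. Let $D^*(\sigma)$ be the union of the closed sets, and let
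$$D^\circ(\sigma)=\{j\in D^*(\sigma): j\in A_i(\sigma)\text{ for some }i\in D^*(\sigma)\}.$$

Suppose that $\sigma\ne\tau$ are both fixed, and let $D$ be the set where they differ. For $i\in D$,
$$0<V_i(\sigma)+V_i(\tau)=\lambda\sigma_i\big(f_i(\sigma)-f_i(\tau)\big)\le|\lambda|\beta\,|D\cap A_i(\sigma)\cap A_i(\tau)|.$$
So $D$ is closed for both points, and it meets $D^\circ(\sigma)\cap D^\circ(\tau)$. The subcubes $\{\sigma':\sigma'=\sigma\text{ on }D^\circ(\sigma)\}$ attached to the fixed points are therefore disjoint, which gives $\sum_{\sigma\text{ fixed}}2^{-|D^\circ(\sigma)|}\le1$. Taking expectations and using Jensen's inequality,
$$\sum_{\sigma\in\Omega}\mathbb P(\sigma\text{ fixed})\;2^{-\mathbb E[\,|D^\circ(\sigma)|\;\mid\;\sigma\text{ fixed}]}\le1.\tag{8}$$

Now take one $\sigma$ and condition on its being fixed. The $V_i$ are then independent and uniform on $(0,1+\lambda\sigma_if_i)$. With $\varepsilon=2|\lambda|\beta$ we have $\mathbb P(V_i\le|\lambda|\beta l)\le\varepsilon l$ for $l\ge0$, and $\varepsilon K\le1/2$.

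For $F\subset I$, let $D_F$ be the largest set $D\supset F$ such that $V_i\le|\lambda|\beta|A_i\cap D|$ for all $i\in D\setminus F$. It exists because such sets are stable under union. It does not depend on $(V_i)_{i\in F}$, and $D_\emptyset=D^*$. If $j\in D_F\setminus F$, then $D_F\subset D_{F\cup\{j\}}$, and hence
$$V_j\le|\lambda|\beta\,|A_j\cap D_{F\cup\{j\}}|.$$
The set $D_{F\cup\{j\}}$ is independent of $V_j$.

Let $x_l$ be the maximum of $\mathbb P(j\in D_F)$ over $|F|=l$ and $j\notin F$. Let $y_l$ be the maximum of $\mathbb P(i,j\in D_F)$ over $|F|=l$ and distinct $i,j\notin F$. Empty maxima are zero. Integrating over $V_j$ gives
$$x_l\le\varepsilon(l+Kx_{l+1}),\qquad y_l\le\varepsilon\big((l+1)x_{l+1}+Ky_{l+1}\big).$$
In the second bound, the first term accounts for the elements of $A_j$ that lie in $F\cup\{i\}$. By iteration, $x_l\le\varepsilon\sum_{i\ge0}(\varepsilon K)^i(l+i)$. Thus $x_0\le4\varepsilon^2K$ and $x_l\le2\varepsilon(l+1)$, and then
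$$y_0\le2\varepsilon^2\sum_{l\ge0}2^{-l}(l+1)(l+2)=32\varepsilon^2.$$
It follows that
$$\mathbb P(j\in D^\circ)\le\min(x_0,g_jy_0)\le128\lambda^2\beta^2\min(K,g_j).$$
Insert this in (8), and use $128\log2<90$ and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. ∎

### 6.2. The doubled sample

Let $Z_j^+,Z_j^-$, $1\le j\le n$, be independent copies of $(X,Y)$, and let $\sigma$ be an independent uniform point of $\{-1,1\}^n$. We realize the sample as $Z_j=Z_j^{\sigma_j}$. Then $Z_j'=Z_j^{-\sigma_j}$ is an independent second sample.

We call $q=(j,\pm)$ a *point* with *index* $j$, and write $(X_q,Y_q)=Z_j^\pm$. The points $(j,\sigma_j)$ are called *selected*. Throughout this subsection we condition on the $2n$ covariates $X_q$ and fix a candidate $m$.

The *list* of a point $q$ consists of the points with a different index, ordered by distance to $X_q$, then by index, then by sign. It does not depend on $\sigma$. Let $P_q$ be the shortest initial segment of the list that contains $k$ selected points. Let $N_q$ be the set of these selected points, and $I_q$ the set of all indices occurring in $P_q$. If $q$ has index $i$, then $\widehat\theta_{N_q}=\widehat\theta_m^{-i}(X_q)$. Put
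$$e_q=\widehat\theta_{N_q}-\theta_{X_q},\qquad\Delta=\sum_qe_q^2,\qquad G_j=\#\{q:j\in I_q\},\qquad\Phi=\frac1{k^2}\sum_j\min(k,G_j).$$

We use two losses at $z=(x,y)$:
$$\ell_1(z,t)=\rho(y,t)-\rho(y,\theta_x),\qquad\ell_2(z,t)=(t-\theta_x)^2.$$
Both vanish at $t=\theta_x$ and are Lipschitz in $t$ with constant $B_1=\max(B,4b)$. For $\nu=1,2$ set
$$\Lambda_\nu=\sum_i\ell_\nu\big(Z_i,\widehat\theta_m^{-i}(X_i)\big),\qquad\Lambda_\nu'=\sum_i\ell_\nu\big(Z_i',\widehat\theta_m^{-i}(X_i')\big).$$
Then $\Lambda_1=n(CV(m)-CV^*)$ and $\Delta=\Lambda_2+\Lambda_2'$.

Let $w=u+\log((8b+18)n^2)$, so that $w\le Cu$. We distinguish two cases.

- *Case A:* (H3) holds, and either $k\ge8Bw/a$, or (H4) holds and $k\ge\log n$. Put $h=1/k$.
- *Case B:* all other situations. Put $h=16Bw/(ak)$.

In both cases define
$$\beta=2B_1\min\Big\{2b+1,\;2h+\frac{4B}{ak}\Big\},\quad L=4k+\lceil16\log(4n)\rceil,\quad K=2L,\quad\kappa=\beta^2Kk.$$
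Then $1\le\beta k\le\beta K\le\kappa$. In Case A we have $\beta\le C/k$ and $K\le Ck$. In Case B we have $\beta\le C\min(1,w/k)$ and $K\le C(k+w)$. Hence
$$\kappa\le C\ \text{ in Case A},\qquad\kappa\le Cw^2\ \text{ in Case B}.\tag{9}$$

Call a set $N$ of $k$ points *regular* if $S_N$ drops by at least $akh/2$ across every cell $[lh,(l+1)h]\subset\Theta$, $l\in\mathbb Z$.

**Lemma 2.** *(i) A set $N$ of $k$ points determined by the covariates and $\sigma$ is regular with probability at least $1-2bke^{-w}$.*

*(ii) If $N$ is regular and $N'$ is any set of $k$ points, then for all $z$ and $\nu=1,2$,*
$$|\ell_\nu(z,\widehat\theta_N)-\ell_\nu(z,\widehat\theta_{N'})|\le\tfrac\beta2\,|N\setminus N'|.$$

*Proof.* (i) Under (H4) every set is regular. In general, given $\sigma$, the drop across a cell is a sum of $k$ independent non-negative terms with means at least $ah$. These terms are bounded by $Bh$ in Case A and by $2B$ in Case B. By Chernoff's bound, the drop is less than $akh/2$ with probability at most $e^{-ak/(8B)}$ and $e^{-akh/(16B)}$ respectively. Both are at most $e^{-w}$ in the cases that remain to be treated. There are at most $2bk$ cells.

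(ii) An open subinterval of $\Theta$ of length $t$ contains at least $t/h-2$ cells. So if $S_N$ varies by at most $D$ on it, then
$$t\le2h+\frac{2D}{ak}.\tag{10}$$
We have $|S_N-S_{N'}|\le2B|N\setminus N'|$. Strictly between $\widehat\theta_N$ and $\widehat\theta_{N'}$, one of these two functions is positive and the other is not. Hence (10) applies to that interval with $D=2B|N\setminus N'|$. Its length is also at most $2b$, and is zero if $N=N'$. The claim follows. ∎

Let $\Omega$ be the event that all $2n$ sets $N_q$ are regular.

**Lemma 3.** *For $\nu=1,2$ and $|\lambda|\le1/(C\kappa)$,*
$$\mathbb E\,\mathbf 1_\Omega\exp\big(\lambda(\Lambda_\nu-\Lambda_\nu')-2B_1^2\lambda^2\Delta-90\lambda^2\kappa\Phi\big)\le2.$$

*Proof.* Condition on the responses too, so that $\Omega$ becomes a subset of the cube. Put
$$f_i=\ell_\nu\big(Z_i^+,\widehat\theta_{N_{(i,+)}}\big)-\ell_\nu\big(Z_i^-,\widehat\theta_{N_{(i,-)}}\big).$$
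Then $\sum_i\sigma_if_i=\Lambda_\nu-\Lambda_\nu'$, $\sum_if_i^2\le2B_1^2\Delta$, and $|f_i|\le M:=4bB_1$. We choose $C$ so that $|\lambda|M\le1/16$ and $|\lambda|\beta K\le1/4$.

Let $\sigma,\tau\in\Omega$ and let $q$ be a point. One of the two segments contains the other, say $P_q(\sigma)\subset P_q(\tau)$. A point of $N_q(\sigma)$ whose index $j$ has $\sigma_j=\tau_j$ then belongs to $N_q(\tau)$. Therefore
$$|N_q(\sigma)\setminus N_q(\tau)|\le\#\{j\in I_q(\sigma)\cap I_q(\tau):\sigma_j\ne\tau_j\}.$$
By Lemma 2, (7) holds with $A_i=I_{(i,+)}\cup I_{(i,-)}$.

These sets may have more than $K$ elements, so we first freeze some coordinates. Start from $F=\emptyset$. While some $q$ has $|I_q\setminus F|>L$, take the first such $q$ and add to $F$ the *block* formed by the first $L$ distinct indices outside $F$ in its list. The *record* of $\sigma$ consists of the points $q_1,\dots,q_l$ used, together with the values of $\sigma$ on the final set $F$.

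The points $q_1,\dots,q_l$ determine the blocks, which are disjoint. In each block, the first occurrences of the $L$ indices in the corresponding list come before the last point of $P_q$. So fewer than $k\le L/4$ of these occurrences are selected. By Hoeffding's inequality, a given block has this property with probability at most $e^{-L/8}$. Each record defines a subcube, by fixing $\sigma$ on $F$. The probabilities of the subcubes of all records of length $l$ thus add up to at most $(2n)^le^{-lL/8}$.

Fix a record. Apply Lemma 1 on its subcube, with index set $F^c$, to those $\sigma\in\Omega$ that have this record. The sets $A_i\setminus F$ have at most $K$ elements and still satisfy (7). Also $g_j\le G_j$, and
$$\beta^2\sum_j\min(K,G_j)\le\beta^2\frac Kk\sum_j\min(k,G_j)=\kappa\Phi.$$
The frozen terms contribute at most $|\lambda|MlL\le lL/16$ to the exponent. Summing over records bounds the expectation by $\sum_{l\ge0}(2ne^{-L/16})^l\le2$. ∎

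We always have $\Phi\le n/k$. The next lemma shows that under (H3) the correction $\Phi$ is dominated by the squared errors themselves.

**Lemma 4.** *Under (H3), $\Phi\le C(\Delta+w)$ with probability at least $1-e^{-w}$.*

*Proof.* Put $z_q=S_{N_q}(\theta_{X_q})/k$. If $\widehat\theta_{N_q}$ is interior to $\Theta$, it is a zero of $S_{N_q}$, and $|z_q|\le B|e_q|$. Otherwise $|e_q|\ge a$. In both cases $|z_q|\le(B/a)|e_q|$.

Fix an ordered set $Q$ of points, and let $I_Q=\bigcup_{q\in Q}I_q$ and $N_Q=\bigcup_{q\in Q}N_q$. Read the segments $P_q$, $q\in Q$, one after the other, revealing $\sigma_j$ when the index $j$ is first met. There are $|I_Q|$ revelations. At each of them the current point is selected with conditional probability $1/2$, and it is then a new element of $N_Q$. Since $(e^t+e^{-3t})/2\le1$ for $0\le t\le1/2$, optional stopping gives
$$\mathbb E\exp\big(t|I_Q|-4t|N_Q|\big)\le1,\qquad0\le t\le1/2.\tag{11}$$

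Next condition on $\sigma$, and reveal the responses in the sets $N_q$, $q\in Q$, one set after the other. Suppose that the current set contains $l$ new points. Let $\varphi_1,\dots,\varphi_l$ be the characteristic functions of their scores at $\theta_{X_q}$. Put $\gamma=1/(8B^2)$ and let $W$ be standard normal. Writing the Gaussian function as a Fourier transform, we get
$$\mathbb E\big[e^{-\gamma kz_q^2}\mid\text{past}\big]\le\mathbb E\prod_{j=1}^l\Big|\varphi_j\Big(\frac W{2B\sqrt k}\Big)\Big|.$$
Since $\cos t\le1-t^2/4$ on $[-1,1]$, (H3) gives $|\varphi_j(t)|^2\le1-at^2/2$ for $|t|\le1/(2B)$. The event $1/2\le|W|\le1$ has probability more than $1/4$, and on it the product is at most $\exp(-al/(64B^2k))$. The conditional expectation is therefore at most $e^{-cl/k}$, with $c=a/(512B^2)$. Hence
$$\mathbb E\exp\Big(\frac ck|N_Q|-\gamma k\sum_{q\in Q}z_q^2\Big)\le1.\tag{12}$$

Take $t=c/(4k)$ in (11) and combine it with (12) by the Cauchy–Schwarz inequality:
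$$\mathbb E\exp\Big(\frac c{8k}|I_Q|-\frac{\gamma k}2\sum_{q\in Q}z_q^2\Big)\le1.$$
Finally let $Q$ contain each point independently with probability $1/k$. Then
$$\mathbb E_Q|I_Q|=\sum_j\big(1-(1-1/k)^{G_j}\big)\ge\frac{k\Phi}2.$$
Jensen's inequality in $Q$ yields $\mathbb E\exp\big(c\Phi/16-\frac\gamma2\sum_qz_q^2\big)\le1$. Markov's inequality completes the proof. ∎

### 6.3. Proofs of Theorems 1 and 2 and Corollary 1

Put $\chi=0$ if (H3) holds, and $\chi=n/k$ otherwise.

*Comparison with the second sample.* Fix a candidate, and let $0<\lambda\le1/(C\kappa)$. Apply Lemma 2(i), Lemma 3 with $\pm\lambda$, and either Lemma 4 or the bound $\Phi\le n/k$. Outside an event of conditional probability at most $(4b+9)n^2e^{-w}$, the event $\Omega$ holds and
$$|\Lambda_\nu-\Lambda_\nu'|\le C\lambda\kappa(\Delta+\chi+w)+w/\lambda,\qquad\nu=1,2.$$
Taking for $\lambda$ a small multiple of $\eta/\kappa$, we get
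$$|\Lambda_\nu-\Lambda_\nu'|\le\tfrac\eta4(\Delta+\chi)+C\kappa w/\eta.$$
Since $\Delta=\Lambda_2+\Lambda_2'$, the case $\nu=2$ gives $\Delta\le3\Lambda_2'+\chi+C\kappa w/\eta$. The case $\nu=1$ then gives
$$|\Lambda_1-\Lambda_1'|\le\eta(\Lambda_2'+\chi)+C\kappa w/\eta.\tag{13}$$

Semi-metrics with the same sign array on the $2n$ covariates produce the same lists. So there are at most $n|\mathcal S|\Pi$ candidates to consider. Let $\mathcal E$ be the event that $\Omega$ and (13) hold for every candidate. By the choice of $w$, $\mathbb P(\mathcal E)\ge1-\delta/2$.

*Passage to the risk.* Now condition only on $Z_1,\dots,Z_n$, and let $m$ be any measurable function of them. Put
$$\Lambda_\nu''=\sum_i\ell_\nu\big(Z_i',\widehat\theta_m(X_i')\big),\qquad J=\#\{i:i\in N_m(X_i')\}.$$
The conditional mean of $J$ is $\sum_iP_X\{x:i\in N_m(x)\}=k$. The conditional mean of $\Lambda_1''$ is $nR(m)$. By (1), the conditional variance of $\Lambda_1''$ and the conditional mean of $\Lambda_2''$ are at most $CnR(m)$. Hence, with conditional probability at least $1/2$,
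$$J\le6k,\qquad|\Lambda_1''-nR(m)|\le C\sqrt{nR(m)},\qquad\Lambda_2''\le CnR(m).\tag{14}$$

Deleting $Z_i$ changes $N_m(X_i')$ only if $i\in N_m(X_i')$, and then by one element. So on $\mathcal E$, Lemma 2 gives $|\Lambda_\nu'-\Lambda_\nu''|\le\beta J$, which under (14) is at most $6\kappa$. Using $\sqrt{nR}\le\eta nR+1/\eta$, we find that $\mathcal E$ and (14) together imply
$$|\Lambda_1-nR(m)|\le C\eta\big(nR(m)+\chi\big)+C\kappa w/\eta.\tag{15}$$

Let $\mathcal B$ be the event that (15) fails for some candidate. It depends on the sample only. On $\mathcal B$, let $m$ be the first such candidate in a fixed enumeration. For this $m$, (14) is incompatible with $\mathcal E$. Hence $\mathbb P(\mathcal B)/2\le\mathbb P(\mathcal E^c)\le\delta/2$.

Divide (15) by $n$, replace $\eta$ by $\eta/C$, and use (9). This proves Theorems 1 and 2.

For Corollary 1(i), the inequality $CV(\widehat m)\le CV(m)$ and (2) give
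$$(1-\eta)R(\widehat m)\le(1+\eta)R(m)+2Cu/(\eta n).$$
For (ii), the penalty absorbs the term $\eta/\widehat k$ in (3), and we get
$$(1-\eta)R(\widehat m)\le(1+\eta)R(m)+2\eta/k+2Cu^3/(\eta n).$$
It remains to divide by $1-\eta\ge1/2$. ∎

### 6.4. Proof of Theorem 3

Let $m=(d_0,k,\psi)$ and fix $x$. Condition on the covariates, and put $D=\max_{j\in N_m(x)}|\theta_{X_j}-\theta_x|$. If $\widehat\theta_m(x)>\theta_x+D+t$ with $t>0$, then $S_{N_m(x)}(\theta_x+D+t)>0$. By (H2), this sum has mean at most $-akt$. Hoeffding's inequality and the symmetric argument give
$$\mathbb P\big(|\widehat\theta_m(x)-\theta_x|>D+t\big)\le2e^{-a^2kt^2/(2B^2)}.$$
Thus $\mathbb E(\widehat\theta_m(x)-\theta_x)^2\le2\,\mathbb ED^2+C/k$.

Let $H$ be the $d_0$-distance from $x$ to its $k$th neighbour. Then $D\le C\min(1,H)^\alpha$. By (H5) and Chernoff's bound, $\mathbb P(H>t)\le e^{-nat^r/8}$ whenever $t\le1$ and $nat^r\ge2k$. Hence $\mathbb ED^2\le C'(k/n)^{2\alpha/r}$.

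For $k=\lceil n^{2\alpha/(2\alpha+r)}\rceil$ we obtain $\mathbb ER(m)\le C'n^{-2\alpha/(2\alpha+r)}$. For $n\ge n_0$ this candidate is admissible in every case of the theorem. Apply Corollary 1 with $\eta=1/2$ and $\delta=1/n$, and use (1), (5) and the bound $R\le C$. ∎

### 6.5. Proof of Theorem 4

Here constants may also depend on $s$. We use the doubled sample with $\delta=1/n$, so that $w\le C\log(np)$. For $k_1\le k\le k_2$ and large $n$ we are in Case A. Each event used below fails, for one candidate and given the covariates, with probability at most $Cn^2e^{-w}$. As in Section 6.3, with probability tending to one these events hold for all candidates at once.

*In-degrees.* As in the proof of Lemma 3, $\mathbb P(|I_q|>4k)\le e^{-k/2}\le e^{-w}$. We may therefore assume that $|P_q|\le8k$ for all $q$. If $j\in N_m(X_i')$ and $j\ne i$, then at most $8k$ of the other points are strictly closer to $X_i'$ than $X_j$ is.

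We now use the cone argument of Stone [18]. The semi-metric identifies the $2n$ covariates with points of $\mathbb R^s$, which are almost surely distinct. Cover $\mathbb R^s$ by $C$ cones with apex $X_j$ and angular diameter less than $\pi/3$. In each cone, order the points by distance to the apex. Each point is strictly closer to all its predecessors than to the apex. Hence
$$n_j:=\#\{i:j\in N_m(X_i')\}\le Ck.$$

*Normality of the score.* Define $\bar\theta$ and $V$ for each $m$ and $x$ as in Section 4.2, and put $T_m(x)=S_{N_m(x)}(\bar\theta)/\sqrt V$. Given the covariates and $\sigma$, the variable $T_m(X_i')$ has mean $0$ and variance $1$. It is a sum of independent terms bounded by $C/\sqrt k$.

Let $\phi$ be bounded and 1-Lipschitz, and put $F_m=n^{-1}\sum_i\phi(T_m(X_i'))$. By Lindeberg's theorem, the conditional mean of $F_m$ tends uniformly to $\mathbb E\phi(W)$, where $W$ is standard normal. Changing $Y_j$ changes $F_m$ by at most $Cn_j/(n\sqrt k)$. Since $\sum_jn_j=nk$, the squares of these bounds add up to at most $Ck/n$. By McDiarmid's inequality, $F_m$ is within $C\sqrt{wk_2/n}=o(1)$ of its conditional mean, except with probability $2e^{-w}$.

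Hence $F_{\widehat m}\to\mathbb E\phi(W)$ in probability. Each $T_{\widehat m}(X_i')$ has the law of $T_{\widehat m}(X)$. Taking expectations shows that $T_{\widehat m}(X)$ is asymptotically standard normal.

*Return to the estimator.* Take $X=X_1'$ and write $k=\widehat k$. By Lemma 2(i) and Hoeffding's inequality, we may assume that $N$ is regular and that
$$\sum_{j\in N}\psi(Y_j,\bar\theta)^2\ge V-C\sqrt{kw}.$$
Between $\bar\theta$ and $\widehat\theta$, the function $S_N$ varies by at most $|S_N(\bar\theta)|=O_P(\sqrt k)$. So (10) gives $\widehat\theta-\bar\theta=O_P(k^{-1/2})$. As $|\bar\theta|\le b-a$, we have $S_N(\widehat\theta)=0$ with probability tending to one.

The mean value theorem, the uniform continuity of $\partial_t\psi$ and the regularity of $N$ now give
$$S_N(\bar\theta)=(\widehat\theta-\bar\theta)\big(\widehat\Gamma+o_P(k)\big),\qquad\widehat\Gamma\ge ak/2-o_P(k).$$
This proves the convergence in distribution. Finally $\widehat V\ge V-o_P(k)$ and $V\ge ak$, which proves the statement on coverage. ∎
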